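# Lévy Distortion and the Space Complexity of Hybrid Moments of Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of increments and decrements defines a $d\times n$ integer matrix $A$ whose columns $A_j$ are promised to lie in a given finite set containing $0$. We study the space needed to estimate $\sum_j f(A_j)$ for an arbitrary $f\ge0$ with $f(0)=0$. The hybrid frequency moment $F_{p,q}$ is the case $f(x)=(\sum_i|x_i|^p)^q$.

We define a number $\Lambda$ that measures how far $f$ is from the exponent of a symmetric Lévy process. Every $r$-pass algorithm needs $\Omega(\Lambda/r)$ bits. If $f$ can be approximated on a single column in one pass and $\sigma$ bits, then two passes and $\tilde O(\Lambda\sigma)$ bits suffice. So when $\sigma=\tilde O(1)$, the space complexity is $\tilde\Theta(\Lambda)$ for any number of passes from two to polylogarithmic, in every dimension and under every promise. For functions defined on a full box, a variant of $\Lambda$ plays the same role in one pass, up to a constant factor in the accuracy and a factor $n$ in the side of the box. The algorithms are non-uniform.

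As an application, we determine the space complexity of $F_{p,q}$ on non-negative matrices, up to polylogarithmic factors, for $p\in[0,2]$, $q>1$, small constant error and entries ranging up to at least $4nd$. On $n\times n$ matrices, $F_{p,2}$ needs $\Omega(\sqrt n)$ bits in one pass for every $p\ne1$. Two passes use polynomially less exactly when $3/4<p<4/3$.

## 1 Introduction

Suppose a router records in $A_{i,j}$ the number of open connections from source $i$ to destination $j$. To notice an attack, it gives each destination a score $f(A_j)$, such as the squared number of its distinct sources, and watches the total

$$\Phi=\Phi_f(A)=\sum_{j=1}^n f(A_j).$$

Ganguly, Bansal and Dube [11] studied the scores $f=F_p^{\,q}$, where $F_p(x)=\sum_i|x_i|^p$ and $F_0$ counts the non-zero entries. The total is then the *hybrid frequency moment* $F_{p,q}$. For $p\le2$ they gave two algorithms. A sketch built from products of stable variables uses polylogarithmic space when $q\le1$. Hashing the columns into buckets uses about $n^{1-1/q}$ space when $1<q\le2$.

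In both ranges the score of a single column is easy to estimate, so the whole cost comes from summing over columns. We ask what determines this cost for an arbitrary score, and whether there are better methods than these two. The growth rate of $f$ does not decide the matter. Both $\|x\|_2^2$ and $\|x\|_1^2$ are quadratic on every line through $0$, yet the first sum takes polylogarithmic space and the second takes about $\sqrt n$. Promises also matter, since the second sum is easy when the matrix is non-negative, as it is at the router.

**Data Stream Model.** Fix a set $D\subseteq\{-M,\dots,M\}^d$ containing $0$, and a function $f:D\to\{0\}\cup[1,W]$ with $f(0)=0$, where $W\ge2$. The restriction on the range is only a choice of scale. The input consists of at most $m$ records $(i,j,\Delta)$ with $|\Delta|\le m$, each of which adds $\Delta$ to $A_{i,j}$. We assume $m\ge5ndM$. The final columns are promised to lie in $D$.

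An $\epsilon$-approximation returns $\hat\Phi$ with $|\hat\Phi-\Phi|\le\epsilon\Phi$ with probability at least $3/4$. The notations $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $\log m$, $\log W$ and $1/\epsilon$.

An algorithm uses $s$ bits if it has at most $2^s$ memory states. Since $f$ is arbitrary, the transitions may depend on $f$, $D$ and the parameters in any way, and time is not counted. Random bits are free. This last convention costs nothing in our upper bounds, which succeed with probability $7/8$. There are only $2^{O(m\log m)}$ streams, so Newman's sampling argument [16] replaces the random string by an $O(\log m)$-bit seed.

**Prior work.** Frequency moments in streams go back to Alon, Matias and Szegedy [2]. Cormode and Muthukrishnan [10] estimated $F_{0,2}$ in $\tilde O(\sqrt n)$ space. Jayram and Woodruff [14] proved an $\Omega(n^{1-1/q})$ lower bound for $F_{0,q}$ and $F_{1,q}$ on signed matrices. Andoni, Krauthgamer and Onak [4] gave upper bounds, in terms of a type constant, when $f$ is a power of a norm.

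For $d=1$, Braverman and Ostrovsky [8] classified the monotone functions that need only polylogarithmic space. Braverman, Chestnut, Woodruff and Yang [7] classified all but the "nearly periodic" functions with respect to subpolynomial space. For general $d$, Pettie and Wang [17] observed that the stable sketch of [11] is one case of a sketch that works for exponents of Lévy processes. They conjectured that tractability can be characterized through such exponents. Our characterization is of this kind, although its form differs from the one they propose.

The closest converse is due to Andoni, Krauthgamer and Razenshteyn [5], who showed that a *norm* with a small sketch embeds into $\ell_{1-\epsilon}$. They combine a direct-sum argument [3, 6] with convex duality and an averaging argument [1]. Our lower bound follows that plan. We dispense with the norm, handle all scales of $f$ in one hard distribution, and obtain a quantity that an algorithm can match, even when it is polynomially large.

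**Contributions.** A *test* is a function on $\mathbb Z^d$ of the form

$$\psi(x)=\mathbb E\,[1-\cos\langle\omega,x\rangle],$$

where $\omega$ is a random vector. For $T>0$ put $w_T(x)=\max\{1/n,\ f(x)/T\}$ and $f_T=\min\{f,T\}$. Let $\Lambda$ be the least $\lambda\ge1$ such that, for every $T>0$, some test satisfies

$$\psi(x)\le\lambda\,w_T(x)\quad\text{for all }x\in D,\tag{1}$$

$$\psi(x)\ge1/4\quad\text{for all }x\in D\text{ with }f(x)\ge T.\tag{2}$$

For $0<\epsilon\le1$, define $\Lambda_\epsilon$ in the same way, with (2) replaced by

$$\psi(y-x)\ge1/4\quad\text{for all }x,y\in D\text{ with }|f_T(y)-f_T(x)|\ge\epsilon T.\tag{3}$$

For each $T$, these are linear programs in the law of $\omega$. We prove the following.

1. *Estimation.* Approximating $\Phi$ in $r$ passes needs $\Omega(\Lambda/r)$ bits. If one column can be handled in $\sigma$ bits, then one extra pass and $\tilde O(\Lambda\sigma)$ bits suffice (Theorems 1 and 3). The bounds match when $\sigma$ and $r$ are $\tilde O(1)$.
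2. *Heavy columns.* Call $j$ heavy if $f(A_j)\ge\epsilon\Phi>0$, where $\epsilon\le1/2$. A *shortlist* is a list containing every heavy column, and its cost is the space used plus its length. For every $f$ and $D$, the optimal cost is $\tilde\Theta(\Lambda)$, with one pass or with $\tilde O(1)$ passes.
3. *One pass.* An $(\epsilon/8)$-approximation in one pass needs $\Omega(\epsilon\Lambda_\epsilon)$ bits. If $f$ is defined on a box $n$ times larger than the entries, then hashing with random signs gives an $O(\epsilon)$-approximation in $\tilde O(\Lambda_\epsilon\sigma)$ bits. Here $\Lambda_\epsilon$ and the one-pass cost $\sigma$ refer to the larger box (Theorem 2).
4. *Non-negative matrices.* We solve the linear programs for $F_{p,q}$ with $p\in[0,2]$, $q>1$ and $M\ge4nd$, up to logarithmic factors (Theorem 4).

For example, when $d=n$, $q=2$ and $\epsilon$ is a small constant, the exponent of $n$ in the space for non-negative matrices is as follows. The row $p=1$ is just $F_2$ of the column sums.

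| $p$ | one pass | two to $\tilde O(1)$ passes |
|---|---|---|
| $[0,3/4]$ | $1/2$ | $1/2$ |
| $(3/4,1)$ | $1/2$ | $2-2p$ |
| $1$ | $0$ | $0$ |
| $(1,4/3)$ | $1/2$ | $(p-1)(4-p)/p^2$ |
| $[4/3,2]$ | $1/2$ | $1/2$ |

If $n\ge W$ and $f$ vanishes only at $0$, then $\Lambda$ is, up to a factor $O(\log W)$, the best ratio within which a Lévy exponent approximates $f$ (Lemma 3). In that range, every score whose sum is easy is within a polylogarithmic factor of a Lévy exponent. This is a converse to the method of [11, 17].

## 2 Review: precision sampling

We review the reduction from estimating a sum to comparing its terms with random thresholds. It is a form of the precision sampling of [4], which descends from [13]. We include a proof of the version we need. Write $f_j=f(A_j)$.

Call thresholds $T_1,\dots,T_n>0$ *$H$-admissible* if

$$\sum_jw_{T_j}(A_j)\le H\qquad\text{and}\qquad\max_jT_j\le nH\min_jT_j.$$

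An *$\eta$-marking procedure* is given $H$, $\delta$ and the thresholds before the stream begins. If the thresholds are $H$-admissible, then with probability $1-\delta$ it must mark every $j$ with $f_j\ge(1+\eta)T_j$ and no $j$ with $f_j\le(1-\eta)T_j$.

**Lemma 1.** *Let $\epsilon\le\eta\le1/36$. Then $\tilde O(1)$ parallel runs of an $\eta$-marking procedure, with $H$ and $1/\delta$ both $\tilde O(1)$, estimate $\Phi$ within $12\eta\Phi$ with probability $7/8$.*

*Proof.* Let $U$ range over the $G=1+\lceil\log_2nW\rceil$ values $1,2,4,\dots$. For each $U$ make $N=\lceil64G/\eta^2\rceil$ runs, each with independent thresholds uniform in $(0,U]$. Let $Y_U$ be $U$ times the average number of marked columns. Set $\delta=1/(48GN)$ and $H=1+\delta^{-1}\ln(n/\delta)$.

Consider a run with $U\ge\Phi$. All thresholds exceed $\delta U/n$ except with probability $\delta$. Also,

$$\mathbb E\sum_j\frac{f_j}{T_j}\,\mathbf 1[T_j>\delta U/n]\le\ln(n/\delta).$$

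By Markov's inequality, the thresholds are admissible except with probability $2\delta$. So with probability $15/16$, all runs with $U\ge\Phi$ mark correctly.

In a correct run, the number of marks lies between $\#\{j:T_j\le f_j/(1+\eta)\}$ and $\#\{j:T_j<f_j/(1-\eta)\}$. The first count has mean $\Phi/((1+\eta)U)$, and the second has mean at most $\Phi/((1-\eta)U)$. Both have variance at most $2$. By Chebyshev's inequality, with probability $15/16$ all their averages are within $\eta$ of their means. Then $|Y_U-\Phi|\le3\eta U$ for every $U\ge\Phi$.

Return $Y_U$ for the largest $U$ with $Y_U\ge U/3$, and return $0$ if there is none. If $\Phi=0$, there is none. Otherwise the least $U\ge\Phi$ qualifies. The chosen $U$ therefore satisfies $U\ge\Phi\ge U/3-3\eta U\ge U/4$, and the error is at most $12\eta\Phi$. ∎

## 3 Preliminaries

**Tests.** Multiplying $\omega$ by a random sign does not change the test. We therefore take $\omega$ symmetric, so that $\mathbb E\,e^{\mathrm i\langle\omega,x\rangle}=1-\psi(x)$. Tests are even and take values in $[0,2]$. Their restrictions to a finite set form a compact convex set, so $\Lambda$ and $\Lambda_\epsilon$ are attained. A uniform $\omega\in[0,2\pi)^d$ gives the test $\mathbf 1[x\ne0]$, so both are at most $n$.

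**Lemma 2.** *For every test $\psi$, the function $\sqrt\psi$ is subadditive. For independent uniform signs $s_j$,*

$$\mathbb E\,\psi\Big(\sum_js_jx_j\Big)\le\sum_j\psi(x_j).$$

*Proof.* We have $\psi(x)=\frac12\mathbb E|e^{\mathrm i\langle\omega,x\rangle}-1|^2$, so the first claim follows from the triangle inequality in $L_2$. For the second, $\mathbb E_s\cos(\sum_js_j\theta_j)=\prod_j\cos\theta_j$. Now apply $1-uv\le(1-u)+(1-v)$, valid for $u,v\le1$, repeatedly. ∎

**Lévy exponents.** A function $\Psi:\mathbb Z^d\to[0,\infty)$ is a (symmetric) *Lévy exponent* if $1-e^{-c\Psi}$ is a test for every $c>0$. Adding independent vectors $\omega$ shows that Lévy exponents are closed under non-negative combinations. Adding a Poisson number of copies of $\omega$ shows that every test is a Lévy exponent. Stable variables show that $|\langle u,x\rangle|^k$ is one for $0<k\le2$. In particular, $F_k$ is a Lévy exponent for $0\le k\le2$.

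The *Lévy distortion* $\operatorname{dist}(f)$ is the infimum of the $K\ge1$ for which some Lévy exponent satisfies $f\le\Psi\le Kf$ on $D$.

**Lemma 3.**

(a) *If a Lévy exponent satisfies $f^\theta\le\Psi\le Kf^\theta$ on $D$, with $0<\theta\le1\le K$, then $\Lambda\le Kn^{1-\theta}$. In particular, $\Lambda\le\operatorname{dist}(f)$.*

(b) *If $n\ge W$ and $f$ vanishes only at $0$, then $\operatorname{dist}(f)\le8(1+\log_2W)\Lambda$.*

*Proof.* (a) The test $\psi=1-\exp(-\Psi/T^\theta)$ is at least $1-1/e$ where $f\ge T$. Since $w_T\ge1/n$, it also satisfies $\psi\le Kw_T^\theta\le Kn^{1-\theta}w_T$.

(b) Let $\psi_T$ satisfy (1) and (2) with $\lambda=\Lambda$. Put $\Psi=8\sum_TT\psi_T$, summing over the powers of two in $[1,W]$. Let $x\in D$ be non-zero. The term with $f(x)/2<T\le f(x)$ is at least $f(x)$. Since $f(x)/T\ge1/n$, every term is at most $8\Lambda f(x)$. ∎

**Hellinger distance.** For distributions $P$ and $Q$, let

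$$h^2(P,Q)=1-\langle\sqrt P,\sqrt Q\rangle=\tfrac12\|\sqrt P-\sqrt Q\|_2^2.$$

The distance $h$ is a metric and does not increase under processing. We use three standard facts, with information measured in nats.

* **(H1)** If $P$ and $Q$ have total variation distance $v$, then $h^2\ge1-\sqrt{1-v^2}$. By convexity, pairs whose average total variation distance is at least $0.9$ have average $h^2$ at least $1/2$.
* **(H2)** If a bit $\xi$ has mean $\alpha\le1/2$ and $Y$ has law $P_\xi$, then $I(\xi;Y)\ge\alpha h^2(P_0,P_1)$. Indeed, let $\bar P$ be the law of $Y$. Relative entropy is at least $2h^2$, so $I(\xi;Y)\ge2\alpha\,(h^2(P_0,\bar P)+h^2(P_1,\bar P))$, and the triangle inequality finishes the proof.
* **(H3)** Let $P_{u,v}$ be the law of the transcript, including public coins, of a randomized two-party protocol on inputs $u,v$. The Pythagorean lemma of [6] gives $h^2(P_{u,u},P_{v,u})\le2h^2(P_{u,u},P_{v,v})$.

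## 4 Character sketches for estimating $\Phi_f$

In this section we turn the tests that define $\Lambda$ into a linear sketch. It combines the hashing of CountSketch [9] with random phases of the kind used in [17], and it applies a different test to each column. Let $\psi_T$ satisfy (1) and (2) with $\lambda=\Lambda$.

> **Algorithm** Shortlist$(T_1,\dots,T_n,H,\delta)$
>
> 1. Keep $t=O(\log(n/\delta))$ tables of $b=\lceil64\Lambda H\rceil$ counters.
> 2. For each table $v$ and column $j$, independently choose a uniform bucket $\pi_v(j)$ and a vector $\omega_{v,j}$ from the law defining $\psi_{T_j}$.
> 3. Maintain $C_v[c]=\sum_{j:\pi_v(j)=c}\langle\omega_{v,j},A_j\rangle \bmod 2\pi$.
> 4. Return the columns $j$ for which the average over $v$ of $1-\cos C_v[\pi_v(j)]$ is at least $3/16$. If there are more than $b$, return the empty list.
>
> **Fig. 1.** Finding the columns that may exceed their thresholds.

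We round the coordinates of each $\omega_{v,j}$ to multiples of $2\pi/Q$, where $Q=256ndM$. Each counter is then an integer modulo $Q$. The rounding changes its final phase by at most $\pi ndM/Q<1/64$.

### 4.1 Analysis

**Lemma 4.** *If the thresholds are $H$-admissible, then with probability $1-\delta$ the list contains every $j$ with $f_j\ge T_j$.*

*Proof.* Put $y_j=\psi_{T_j}(A_j)$. By (1), $\sum_jy_j\le\Lambda H\le b/64$. Before rounding, independence gives

$$\mathbb E\cos C_v[\pi_v(j)]=(1-y_j)\prod_{j'\ne j}\Big(1-\frac{y_{j'}}b\Big).$$

The product lies in $[63/64,1]$, and $|1-y_j|\le1$. So $1-\cos C_v[\pi_v(j)]$ has mean within $1/64$ of $y_j$. By Hoeffding's inequality, with probability $1-\delta$ all $n$ averages are within $1/64$ of their means. After rounding, each is within $1/16$ of $y_j$.

Every $j$ with $y_j\ge1/4$ therefore passes step 4. By (2), this includes every $j$ with $f_j\ge T_j$. A column that passes has $y_j\ge1/8$, so at most $8\Lambda H\le b$ columns pass. ∎

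This gives our first theorem.

**Theorem 1.** *Let $D$ and $f$ be arbitrary.*

(a) *A one-pass linear sketch of $\tilde O(\Lambda)$ bits returns $\tilde O(\Lambda)$ columns that, with probability $7/8$, include every heavy column.*

(b) *Let $\epsilon\le1/72$. Suppose $f$ can be $\epsilon$-approximated on one column in $r$ passes and $\sigma\ge1$ bits. Then $\Phi_f$ can be $24\epsilon$-approximated in $r+1$ passes and $\tilde O(\Lambda\sigma)$ bits.*

*Proof.* (a) For each power of two $U$ in $[1,2nW]$, run Shortlist with all $T_j=\epsilon U/2$, with $H=1+2/\epsilon$ and with $\delta=1/8$. Return the union of the lists. In the run with $\Phi\le U<2\Phi$, the thresholds are admissible and are at most $\epsilon\Phi$.

(b) We build a $2\epsilon$-marking procedure. Run Shortlist in the first pass. In the remaining passes, estimate $f_j$ for each listed column, using the median of $O(\log(n/\delta))$ copies of the one-column algorithm. Mark $j$ if its estimate is at least $T_j$. This is correct by Lemma 4, since $(1+2\epsilon)(1-\epsilon)\ge1>(1-2\epsilon)(1+\epsilon)$. Now apply Lemma 1. ∎

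## 5 Estimating $\Phi_f$ in one pass

In one pass, a column must be evaluated while it is still mixed with others. We use the bucket structure of [11], with random signs as in [4], in two settings.

* **Setting I.** The columns lie in $\{-M,\dots,M\}^d$, and $f$ is defined on $D^+=\{-nM,\dots,nM\}^d$. A one-pass algorithm with $\sigma\ge1$ bits $\epsilon$-approximates $f$ on one column in $D^+$. The parameters $W$ and $\Lambda_\epsilon$ refer to $D^+$.
* **Setting II.** The set $D$ is arbitrary, and we put $\sigma=d$.

### 5.1 The data structure

For each integer power $T$ of two, group together the columns with $T/4<T_j\le T/2$. Admissible thresholds give $O(\log(2nH))$ non-empty groups, and we give up if there are more.

Each group has $O(\log(n/\delta))$ independent tables of $b=\lceil160\Lambda_\epsilon H\rceil$ buckets. In a table, each column $j$ of the group gets an independent uniform bucket $\pi(j)$ and sign $s_j$. Bucket $c$ represents the vector

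$$B_c=\sum_{j:\pi(j)=c}s_jA_j.$$

Let $\psi$ be the test that satisfies (1) and (3) for $T$, with $\lambda=\Lambda_\epsilon$. The table assigns a vector $y$ to column $j$ as follows.

* In Setting I, $y=s_jB_{\pi(j)}$, which lies in $D^+$. We estimate $f(y)$ by running the one-column algorithm, amplified to success probability $0.9$, on every $B_c$ and $-B_c$.
* In Setting II, we store each $B_c$ exactly. We take the $y\in D$ that minimizes $\psi(s_jB_{\pi(j)}-y)$ and evaluate $f(y)$.

The table votes for $j$ if its value for $f(y)$ is at least $T_j$. We mark $j$ if most tables vote for it. In Setting I the test is used only in the analysis.

### 5.2 Estimating $\Phi_f$

**Lemma 5.** *For $\epsilon\le1/6$, this is a $6\epsilon$-marking procedure.*

*Proof.* Fix a column $j$ and a table of its group. Write $s_jB_{\pi(j)}=A_j+z$. Every other column $j'$ of the group enters $z$ with probability $1/b$ and with an independent sign. Since $T\ge T_{j'}$, Lemma 2 gives

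$$\mathbb E\,\psi(z)\le\frac1b\sum_{j'}\Lambda_\epsilon w_{T_{j'}}(A_{j'})\le\frac1{160}.$$

So $\psi(z)<1/16$ with probability at least $0.9$. In that case $\psi(y-A_j)<1/4$. In Setting I this holds because $y-A_j=z$. In Setting II it follows from $\psi(A_j+z-y)\le\psi(z)$ and the subadditivity of $\sqrt\psi$.

By (3), $|f_T(y)-f_T(A_j)|<\epsilon T<4\epsilon T_j$. Recall that $T\ge2T_j$. If $f_j\ge(1+6\epsilon)T_j$, it follows that $f(y)\ge(1+2\epsilon)T_j$. If $f_j\le(1-6\epsilon)T_j$, it follows that $f(y)\le(1-2\epsilon)T_j$. In either case the table votes correctly with probability at least $0.8$. A Chernoff bound and a union bound over $j$ finish the proof. ∎

Lemmas 1 and 5 give the following.

**Theorem 2.** *Let $\epsilon\le1/216$. In Settings I and II, $\Phi_f$ can be $72\epsilon$-approximated in one pass and $\tilde O(\Lambda_\epsilon\sigma)$ bits.* ∎

## 6 Lower bounds

We now extract a test from an arbitrary algorithm. Consider an algorithm with $r$ passes and $s\ge1$ bits that performs one of the following tasks with probability $3/4$. Each task comes with a parameter $K$.

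* **(a)** It returns a value in $[\Phi,\rho\Phi]$. Put $K=100\rho$.
* **(b)** It returns a shortlist of length at most $L$. Put $K=100$.
* **(c)** It makes one pass and returns an $(\epsilon/8)$-approximation. Put $K=400/\epsilon$.

At the cost of a constant factor in $s$ and $L$, we assume that the success probability is $0.99$. In task (b) we may assume $L\le n/100$, since otherwise $L=\Omega(\Lambda)$ already. We extend the algorithm arbitrarily, with the same states, to streams that break the promise.

### 6.1 A protocol for one column

Suppose Alice holds a matrix $X$ and Bob holds a matrix $Y$. They can run the algorithm on the stream that first adds the entries of $X$ and then subtracts those of $Y$. The states they exchange form a transcript $\Gamma$ of at most $2rs$ bits. Together with the random string $R$, it determines the output.

Fix $T>0$ and a distribution $\mu$ on $D$. Define

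$$B=\{2M,\dots,2M+ndM-1\}^d,\qquad\alpha(x)=\frac1{Kn\,w_T(x)}\le\frac1K.$$

Generate the columns independently, as follows. Draw $x_j$ from $\mu$, draw $u_j$ uniformly from $B$, and choose Alice or Bob uniformly as the *owner*. Call this triple $E_j$. The owner draws a private bit $\xi_j$ of mean $\alpha(x_j)$. Set

$$(X_j,Y_j)=\begin{cases}(u_j+\xi_jx_j,\ u_j)&\text{if Alice is the owner,}\\(u_j+x_j,\ u_j+(1-\xi_j)x_j)&\text{if Bob is the owner.}\end{cases}$$

In both cases $A_j=\xi_jx_j\in D$.

This gives a protocol for two vectors $u$ and $v$. The players publicly draw $R$, a uniform index $J$, and the triples $E_j$ for $j\ne J$. They fill those columns as above, put $(u,v)$ in column $J$, and run the algorithm. Let $P_{u,v}$ be the joint law of the public coins and $\Gamma$.

The other columns contribute $Z=\sum_{j\ne J}f(\xi_jx_j)$ to $\Phi$. Since $\alpha(x)f(x)\le T/(Kn)$,

$$\mathbb E\,Z\le T/K.\tag{4}$$

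Every input used below has entries in $[0,5ndM]$, so the streams fit the model. If $D$ is non-negative, then every stream on which we use correctness keeps the matrix non-negative at all times.

### 6.2 From the protocol to a test

In tasks (a) and (b), let $\varphi(u)=\sqrt{P_{u,u}}$. In task (c), let $\varphi(u)$ be the square root of the joint law of the public coins and Alice's message when her input is $u$. These are unit vectors with non-negative inner products. For $\|z\|_\infty\le2M$, put

$$g(z)=\mathbb E_{u\in B}\,\big[1-\langle\varphi(u+z),\varphi(u)\rangle\big].$$

**Lemma 6.** *There is a test $\psi$ such that $\psi\ge g$ wherever $g$ is defined, and $\psi\le g+1/n$ on $D$.*

*Proof.* Give $\omega$ the density

$$\frac1{|B|}\Big\|\sum_{u\in B}\varphi(u)e^{\mathrm i\langle\omega,u\rangle}\Big\|^2$$

with respect to the uniform law on $[0,2\pi)^d$. By orthogonality of characters, this is a probability density and

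$$\mathbb E\cos\langle\omega,z\rangle=\mathbb E_{u\in B}\big[\mathbf 1[u+z\in B]\,\langle\varphi(u+z),\varphi(u)\rangle\big].$$

The inner products lie in $[0,1]$. Hence $g(z)\le\psi(z)\le g(z)+\Pr[u+z\notin B]$. For $z\in D$, the last probability is at most $dM/(ndM)=1/n$. ∎

**Lemma 7.** $\mathbb E_{x\sim\mu}[\psi(x)/w_T(x)]\le8Krs+1$.

*Proof.* Generate all $n$ columns at random, and let $E=(E_1,\dots,E_n)$. The bits $\xi_j$ are independent given $E$ and $R$, so

$$\sum_jI(\xi_j;\Gamma\mid E,R)\le I(\xi_1,\dots,\xi_n;\Gamma\mid E,R)\le2rs.$$

If Alice owns a column, its bit chooses between the inputs $(u,u)$ and $(u+x,u)$. If Bob owns it, the bit chooses between $(u+x,u+x)$ and $(u+x,u)$. Apply (H2) and average over $j$. With $x\sim\mu$ and $u$ uniform in $B$, we get

$$\mathbb E_{x,u}\ \frac{\alpha(x)}2\Big(h^2(P_{u,u},P_{u+x,u})+h^2(P_{u+x,u},P_{u+x,u+x})\Big)\le\frac{2rs}n.$$

In every task, $g(x)\le\mathbb E_u\,h^2(P_{u,u},P_{u+x,u+x})$. This is an equality in (a) and (b), and it follows from data processing in (c). The triangle inequality now gives $\mathbb E_x\,\alpha(x)g(x)\le8rs/n$. That is, $\mathbb E_x[g(x)/w_T(x)]\le8Krs$. Finally, $\psi\le g+w_T$ on $D$ by Lemma 6. ∎

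**Lemma 8.** *The test $\psi$ satisfies (2) in tasks (a) and (b), and it satisfies (3) in task (c).*

*Proof.* (a) Let $f(x)\ge T$. On input $(u+x,u)$, the output is at least $T$ with probability $0.99$. On input $(u,u)$ we have $\Phi=Z$, and (4) gives $Z<T/\rho$ with probability $0.99$. So the output is below $T$ with probability $0.98$.

The laws $P_{u,u}$ and $P_{u+x,u}$ therefore have total variation distance at least $0.9$. By (H1) and (H3), $g(x)\ge1/4$.

(b) Let $f(x)\ge T$. On input $(u+x,u)$, column $J$ is heavy whenever $Z\le T$. So it is listed with probability at least $0.98$.

If all $n$ columns are generated at random, then $J$ is independent of the list, and it is listed with probability at most $L/n\le0.01$. The event that Alice owns $J$ and $\xi_J=0$ has probability at least $1/3$. Given this event, column $J$ holds $(u,u)$ with $u$ uniform in $B$. On such an input, therefore, $J$ is listed with probability at most $0.03$. The average total variation distance is at least $0.9$, and we conclude as in (a).

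(c) Let $x$ and $y$ be as in (3). Since $\psi$ is even, we may assume $f(x)+\epsilon T\le\min\{f(y),T\}$. Put $z=y-x$. Give Bob the input $u-x$, and give Alice either $u$ or $u+z$. Column $J$ then ends as $x$ or $y$, respectively.

By (4), $Z\le\epsilon T/4$ with probability $0.99$. On this event, a correct output is at most $f(x)+3\epsilon T/8$ in the first case. In the second case, a correct output is at least $f(x)+7\epsilon T/8$.

Bob's input is the same in both cases. So the two laws of the public coins and Alice's message have total variation distance at least $0.9$. By (H1), $g(z)\ge1/2$. ∎

Lemma 8 holds for all the required points, whether or not they lie in the support of $\mu$. This lets us remove $\mu$ by duality.

**Theorem 3.** *Let $D$ and $f$ be arbitrary, and consider an algorithm with $r$ passes and $s\ge1$ bits.*

(a) *If it approximates $\Phi_f$ within a factor $\rho$, then $rs=\Omega(\Lambda/\rho)$. In particular, a $\frac12$-approximation has $rs=\Omega(\Lambda)$.*

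(b) *If it returns a shortlist of length at most $L$, then $rs+L=\Omega(\Lambda)$.*

(c) *If $r=1$ and it returns an $(\epsilon/8)$-approximation, then $s=\Omega(\epsilon\Lambda_\epsilon)$.*

*If $D$ is non-negative, these bounds hold even for streams in which no entry is ever negative.*

*Proof.* Fix $T$. Let $\mathcal C$ be the set of tests that satisfy (2), or (3) in task (c), restricted to the finite set $D-D$. It is compact and convex. Lemmas 7 and 8 give

$$\max_\mu\ \min_{\psi\in\mathcal C}\ \mathbb E_{x\sim\mu}\frac{\psi(x)}{w_T(x)}\le8Krs+1.$$

By the minimax theorem, a single $\psi\in\mathcal C$ satisfies (1) with $\lambda=8Krs+1$. This holds for every $T$. ∎

An algorithm for $\Phi_f$ also handles a single column. Combining this remark with Theorems 1–3 and Lemma 3 gives the characterization.

**Corollary 1.**

(i) *Suppose $f$ can be approximated on one column in one pass and $\tilde O(1)$ space. Then, for $2\le r\le\tilde O(1)$, the $r$-pass space complexity of $\Phi_f$ is $\tilde\Theta(\Lambda)$. If also $n\ge W$ and $f$ vanishes only at $0$, it is $\tilde\Theta(\operatorname{dist}(f))$.*

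(ii) *In general, $\Phi_f$ can be approximated with $\tilde O(1)$ passes and space if and only if the same is true for one column and $\Lambda=\tilde O(1)$.*

(iii) *Let $f:\mathbb Z^d\to\{0\}\cup[1,\infty)$ vanish at $0$ and be polynomially bounded in $d$ and $\|x\|_\infty$. Then $\Phi_f$ can be approximated in one pass and $\tilde O(1)$ space, for all boxes and all $\epsilon$, if and only if the same is true for one column and $\Lambda_\epsilon=\tilde O(1)$ for all boxes and all $\epsilon$.* ∎

## 7 Estimating hybrid moments: $F_{p,q}$ of non-negative matrices

Fix $p\in[0,2]$ and $q>1$. Constants in this section may depend on them. Let $f=F_p^{\,q}$ and $D=\{0,\dots,M\}^d$, with $M\ge4nd$. One column, even a signed one, can be handled in one pass and $\tilde O(1)$ space [12, 15]. It remains to compute $\Lambda$ and $\Lambda_\epsilon$.

Put $a=\min\{q,2/p\}$, with $a=q$ if $p=0$, and put $k=pa$. Then $1\le a\le q$ and $k\le2$. Define

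$$S(\gamma)=\min\{n^{1-1/q},\ d^{\gamma}n^{1-a/q}\},\qquad\beta=\begin{cases}a-\max\{k,1\}&\text{if }p\le1,\\[4pt]\dfrac{(a-1)(k-a)}{k-1}&\text{if }p>1.\end{cases}$$

### 7.1 Constructing tests

**Lemma 9.** *We have $\Lambda\le2S(\beta)$. Moreover, $\Lambda_\epsilon\le\epsilon^{-O(1)}\cdot O(S(a-1))$, even on a box of signed vectors.*

*Proof.* We apply Lemma 3(a). The choice $\Psi=F_p$ and $\theta=1/q$ gives the bound $n^{1-1/q}$. For the other bound we take $\theta=a/q$, and we need a Lévy exponent with $F_p^a\le\Psi\le KF_p^a$.

*All vectors.* The power mean inequality gives $F_p^a\le d^{a-1}F_k\le d^{a-1}F_p^a$ on all of $\mathbb Z^d$. So $K=d^{a-1}$ is always possible. This settles the case $k\le1$.

*Non-negative vectors, $p\le1<k$.* On $D$, the function $F_1^k$ agrees with the Lévy exponent $|\sum_ix_i|^k$. Since $F_1^p\le F_p\le d^{1-p}F_1^p$, we may take $\Psi=d^{a-k}|\sum_ix_i|^k$ and $K=d^{a-k}$.

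*Non-negative vectors, $p>1$.* Put $\zeta=(k-a)/(k-1)$ and $\ell_0=d^\zeta$. Take

$$\Psi(x)=\ell_0^{\,a-1}F_k(x)+\ell_0^{\,a-k}\Big|\sum_ix_i\Big|^k.$$

We have $F_k\le F_p^a$ and $F_1^k\le d^{k-a}F_p^a=\ell_0^{\,k-1}F_p^a$. Hence $\Psi\le2\ell_0^{\,a-1}F_p^a=2d^\beta F_p^a$. In the other direction, Hölder's inequality gives, on $D$,

$$F_p^a\le F_k^{\,\zeta}\,(F_1^k)^{1-\zeta}=(\ell_0^{\,a-1}F_k)^\zeta\,(\ell_0^{\,a-k}F_1^k)^{1-\zeta}\le\Psi.$$

For $\Lambda_\epsilon$, put $c=q\max\{p,1\}$. The function $f^{1/c}$ is even and subadditive. So $|f_T(y)-f_T(x)|\le cT^{1-1/c}f(y-x)^{1/c}$. Every pair in (3) therefore has $f(y-x)\ge T'$, where $T'=(\epsilon/c)^cT$.

The tests built from $F_p$ and from $d^{a-1}F_k$ are valid on all of $\mathbb Z^d$. Use the better of the two at threshold $T'$, and note that $w_{T'}\le(c/\epsilon)^cw_T$. ∎

### 7.2 Lower bounds for tests

The idea is to join a flat vector to a sparse one by repeatedly moving all its weight onto half of its support. Each move is a sum of small non-negative vectors with random signs, so every test that satisfies (1) is small on it.

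Discarding rows if necessary, assume that $d$ is a power of two. Let $V$ be the least power of two that is at least $2n$, and let $\tau=n^{1/q}$. Fix $T$ and a test $\psi$ that satisfies (1). Write $\kappa(x)=F_p(x)/T^{1/q}$.

**Lemma 10.** *Let $x=v\mathbf 1_I\in D$, where $V$ divides $v$, the size $|I|$ is a power of two, and $\kappa=\kappa(x)\le1$. Then*

$$\psi(x)\le\frac{4\lambda}n\max\{1,(\kappa\tau)^a\}.\tag{5}$$

*If $|I|\ge2$, then some $I'\subset I$ of size $|I|/2$ satisfies*

$$\psi(2v\mathbf 1_{I'}-x)\le\frac{16\lambda}n\Big(\tau+|I|^{1-a}(\kappa\tau)^a\Big).\tag{6}$$

*Proof.* Condition (1) says that $\psi(x)\le\frac\lambda n\max\{1,(\kappa\tau)^q\}$. This gives (5) if $a=q$ or $\kappa\tau\le1$.

Otherwise $a=2/p<q$. Let $N$ be the least power of two with $N^p\ge\kappa\tau$. Then $N\le2(\kappa\tau)^{1/p}\le2\sqrt n$, so $x/N\in D$ and $\psi(x/N)\le\lambda/n$. Subadditivity gives $\psi(x)\le N^2\lambda/n$, which proves (5).

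For (6), let $b$ be the smaller of $|I|$ and the least power of two that is at least $\max\{2,\kappa\tau\}$. Split $I$ into equal blocks $I_1,\dots,I_b$. For independent uniform signs $s_i$, put

$$z=\sum_{i=1}^{b/2}s_i\,\big(v\mathbf 1_{I_{2i-1}}-v\mathbf 1_{I_{2i}}\big).$$

For every choice of signs, $x+z=2v\mathbf 1_{I'}$ with $|I'|=|I|/2$. Lemma 2 and (5), applied to the blocks, give

$$\mathbb E\,\psi(z)\le\frac{8\lambda b}n\max\{1,(\kappa\tau/b)^a\}.$$

If $b\ge\kappa\tau$, this is at most $16\lambda\tau/n$. Otherwise $b=|I|$, and it equals $\frac{8\lambda}n|I|^{1-a}(\kappa\tau)^a$. Some choice of signs does at least as well as the mean. ∎

**Lemma 11.** *We have $\Lambda=\Omega(S(\beta)/\log^2(2d))$. If $p\ne1$, $d\ge2$ and $\epsilon_0=1-2^{-|1-p|q}$, then $\Lambda_{\epsilon_0}=\Omega(S(a-1))$.*

*Proof.* Start from $x_d=V\mathbf 1_{[d]}$ and apply (6) repeatedly. This produces vectors $x_\ell$, for $\ell=d,d/2,\dots$, each with $\ell$ entries equal to $Vd/\ell\le M$. The value $F_p(x_\ell)=\ell^{1-p}(Vd)^p$ does not depend on the supports. We may therefore choose $T$ first, then the test, and then the supports.

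*Case $p\le1$.* Take $T=f(x_d)$ and continue down to $x_1$. Here $\kappa(x_\ell)=(\ell/d)^{1-p}\le1$, and

$$\ell^{1-a}\kappa(x_\ell)^a=\ell^{1-k}d^{k-a}\le d^{-\beta}\qquad(1\le\ell\le d).$$

By Lemma 10, $\psi(x_1)$ and every $\psi(x_{\ell/2}-x_\ell)$ are $O\big(\frac\lambda n(\tau+d^{-\beta}\tau^a)\big)$. By (2), $\psi(x_d)\ge1/4$.

*Case $p>1$.* Round $\ell_0=d^{(k-a)/(k-1)}$ down to a power of two. Take $T=f(x_{\ell_0})$ and stop at $x_{\ell_0}$. For $\ell\ge\ell_0$ we have $\kappa(x_\ell)=(\ell_0/\ell)^{p-1}\le1$. Moreover,

$$\ell^{1-a}\kappa(x_\ell)^a\le\ell_0^{\,1-a}=O(d^{-\beta}),\qquad\kappa(x_d)^a=(\ell_0/d)^{k-a}=O(d^{-\beta}).$$

So the same bound as before holds for $\psi(x_d)$ and for every step. By (2), $\psi(x_{\ell_0})\ge1/4$.

In both cases, subadditivity of $\sqrt\psi$ along the chain gives

$$\frac14\le O\Big(\log^2(2d)\cdot\frac\lambda n\,\big(\tau+d^{-\beta}\tau^a\big)\Big).$$

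Since $n/\tau=n^{1-1/q}$ and $n/\tau^a=n^{1-a/q}$, this is the first claim.

For the second claim, the values $f(x_d)$ and $f(x_{d/2})$ differ by the factor $2^{|1-p|q}$. Let $T$ be the larger one. Condition (3) gives $\psi(x_{d/2}-x_d)\ge1/4$, while (6) bounds the same quantity by $\frac{16\lambda}n(\tau+d^{1-a}\tau^a)$. ∎

We now insert Lemmas 9 and 11 into Theorems 1–3. When $d=1$ we have $S(a-1)=S(\beta)$, so the one-pass lower bound follows from the multi-pass one.

**Theorem 4.** *Fix $p\in[0,2]$ and $q>1$. Consider $F_{p,q}$ on $d\times n$ matrices whose final entries lie in $\{0,\dots,M\}$, where $M\ge4nd$.*

(i) *Two passes and $\tilde O(S(\beta))$ bits suffice for an $\epsilon$-approximation. Every $r$-pass $\frac12$-approximation uses $\Omega\big(S(\beta)/(r\log^2(2d))\big)$ bits.*

(ii) *One pass and $\tilde O(S(a-1))$ bits suffice, even for signed matrices. If $p\ne1$, every one-pass $(\epsilon_0/8)$-approximation uses $\Omega(S(a-1))$ bits.*

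*The lower bounds hold even if no entry is ever negative.* ∎

For $p\ne1$, non-negativity thus saves at most polylogarithmic factors in one pass. With a second pass it replaces $d^{a-1}$ by $d^\beta$, and polylogarithmically many further passes give no polynomial gain.

**Remaining gaps.** When a single column is itself hard, our bounds for $\tilde O(1)$ passes are $\max\{\Lambda,\sigma\}$ and $\Lambda\sigma$, up to polylogarithmic factors and the change in accuracy. They then determine the space only up to squaring. For one pass under an arbitrary promise, the bounds can differ by a factor $d$. We leave both gaps open.

## References

1. I. Aharoni, B. Maurey, B. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 1985.
2. N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
3. A. Andoni, T. S. Jayram, M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. *SODA*, 2010.
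4. A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
5. A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.
6. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
7. V. Braverman, S. Chestnut, D. Woodruff, L. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. *PODS*, 2016.
8. V. Braverman, R. Ostrovsky. Zero-one frequency laws. *STOC*, 2010.
9. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
10. G. Cormode, S. Muthukrishnan. Space efficient mining of multigraph streams. *PODS*, 2005.
11. S. Ganguly, M. Bansal, S. Dube. Estimating hybrid frequency moments of data streams. *J. Comb. Optim.*, 2012. Preliminary version in *FAW*, 2008.
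12. P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 2006.
13. P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.
14. T. S. Jayram, D. Woodruff. The data stream space complexity of cascaded norms. *FOCS*, 2009.
15. D. Kane, J. Nelson, D. Woodruff. An optimal algorithm for the distinct elements problem. *PODS*, 2010.
16. I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.
17. S. Pettie, D. Wang. Sketching, moment estimation, and the Lévy–Khintchine representation theorem. *ITCS*, 2025.
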